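# Adversarial Learning Guarantees for Neural Networks: A Square-Root Law in the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Rademacher complexity controls generalization under test-time perturbations. For one-hidden-layer networks with $n$ neurons, $d$ inputs and $m$ examples, Awasthi, Frank and Mohri bounded it by a term of order $\sqrt{nd\log m/m}$. They asked whether the dependence on $d$ and $n$ can be removed.

We show that the factor $\sqrt d$ can be removed and that the factor $\sqrt n$ must then remain. Let the weights be bounded in $\ell_p$ and the perturbations in $\ell_r$, with $p\le2$ or $r\ge2$. On every sample and for every Lipschitz activation, the adversarial complexity of the networks is at most $\sqrt n$ times that of linear hypotheses. This holds up to a universal constant for $r=2$, and up to logarithms of $m$ otherwise. For ReLU networks the exponent $1/2$ is optimal, and every other pair $(p,r)$ requires a strictly larger exponent. For $p=r=2$ we also determine the worst-case complexity jointly in the width, dimension, sample size and perturbation radius. The bounds match up to universal constants, except for a logarithmic factor in low dimension.

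## 1. Introduction

Small changes to a test input can change the prediction of an accurate neural network (Szegedy et al., 2014). A standard defense is to minimize the worst loss over a ball around each training point. Uniform convergence for this loss is governed by the adversarial Rademacher complexity (Khim and Loh, 2018; Yin et al., 2019).

Awasthi, Frank and Mohri (2020) determined this quantity for linear hypotheses. Their main theorem for networks, Theorem 7 of that paper, carries an additional factor of about $\sqrt{nd}$. No such factor appears without perturbations, where a one-hidden-layer network has the complexity of a single neuron. In this work we determine how much of it is necessary.

**Our Contributions.** We first bound the adversarial complexity of networks by $\sqrt n$ times that of linear hypotheses on the same sample (Theorem 1). The result covers $\ell_2$ and $\ell_\infty$ perturbations with any $\ell_p$ constraint on the weights. It applies to the adversarial margin itself, with no surrogate.

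We then show that $\sqrt n$ is optimal (Theorem 2), and that the comparison holds exactly when $p\le2$ or $r\ge2$ (Theorem 3).

Finally, we treat Euclidean weights and perturbations. If $\eta\le1$ is the ratio of the perturbation radius to the data radius, the factor $\sqrt{nd\log m}$ should be replaced by
$$\sqrt{1+\min\{n,\ \eta\sqrt m,\ \eta^2d\}} .$$
Our upper and lower bounds match up to universal constants, apart from a logarithm on the last entry of the minimum (Theorem 4).

**Comparison with Prior Work.** Besides their Theorem 7, Awasthi et al. give a bound in terms of the number of activation patterns, which they control only in part. Xiao et al. (2026) cover the weight space of deep networks and obtain bounds that grow with the number of parameters. Mustafa et al. (2022) cover the perturbation set, which avoids polynomial dependence on the width but costs $\sqrt d$.

The bound of Xiao et al. (2024) has only logarithmic explicit dependence on $n$ and $d$. It involves the entrywise $\ell_1$ norm of the weight matrix and the Euclidean norm of the perturbed inputs. The former can be of order $n\sqrt d$ when $p=2$, and the latter is at least $\epsilon\sqrt d$ when $r=\infty$. Chu (2026) bounds the gap between adversarial and standard complexities through an auxiliary function class.

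We know of no earlier dimension-free comparison with linear hypotheses. The lower bounds of Yin et al. (2019) and Xiao et al. (2026) are inherited from the linear case and do not grow with the width. Techniques that we borrow are credited in Section 3.3.

## 2. Notation and Preliminaries

Fix $p,r\in[1,\infty]$. A star denotes the Hölder conjugate, and we write $q=r^*$. The unit ball of $\ell_r$ is $\mathbb B_r$. The letters $C,c$ denote positive constants that may change between occurrences. They are universal unless a subscript or the text says otherwise.

Let $\rho$ be $L$-Lipschitz with $\rho(0)=0$. The ReLU is $\rho(t)=t_+$. We study the following classes on $\mathbb R^d$:
$$\mathcal F_p=\{x\mapsto w\cdot x:\|w\|_p\le W\},\qquad 
\mathcal G_p^n=\Big\{x\mapsto\sum_{j=1}^nu_j\rho(w_j\cdot x):\|u\|_1\le\Lambda,\ \|w_j\|_p\le W\Big\}.$$
For a sample $S=((x_i,y_i))_{i\le m}$ with $y_i=\pm1$, the adversarial Rademacher complexity of a class $\mathcal H$ is
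$$\widetilde{\mathfrak R}_S(\mathcal H)=\frac1m\,\mathbb E_\sigma\sup_{f\in\mathcal H}\sum_{i=1}^m\sigma_i\inf_{\|s\|_r\le\epsilon}y_if(x_i+s),$$
where the $\sigma_i$ are independent uniform signs. We call the infimum the *robust margin*. The case $\epsilon=0$ is the standard complexity $\mathfrak R_S(\mathcal H)$. Define
$$\kappa=\max\big(1,d^{\,1-\frac1p-\frac1r}\big),\qquad \bar\kappa=\max\big(1,d^{\,1-\frac1p-\frac1{\max(r,2)}}\big).$$
Note that $\bar\kappa=\kappa$ if $p\le2$ or $r\ge2$.

Theorem 4 of Awasthi et al. states that
$$\max\Big(\mathfrak R_S(\mathcal F_p),\frac{\epsilon W\kappa}{2\sqrt{2m}}\Big)\le\widetilde{\mathfrak R}_S(\mathcal F_p)\le\mathfrak R_S(\mathcal F_p)+\frac{\epsilon W\kappa}{2\sqrt m}.\tag{1}$$
Their Theorem 7, in the form proved in their appendix, gives
$$\widetilde{\mathfrak R}_S(\mathcal G_p^n)\le CL\Lambda W\kappa\big(\max_i\|x_i\|_r+\epsilon\big)\sqrt{\frac{nd\log(2m)}m}.\tag{2}$$

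We use symmetrization, contraction, Khintchine's inequality, Dudley's bound and the Sudakov–Fernique comparison in their textbook forms (Ledoux and Talagrand, 1991; Vershynin, 2018). Other cited results are stated where they are used.

## 3. Adversarial Rademacher Complexity of Networks of a Given Width

### 3.1 Upper Bound

The following is our main result.

**Theorem 1.** *Let $\lambda_2=1$, let $\lambda_r=\log^4(2m)$ for $r>2$, and let $\lambda_r=C_r\log^4(2m)$ for $r<2$. For all $p,r,n,d,\epsilon$ and every sample $S$,*
$$\widetilde{\mathfrak R}_S(\mathcal G_p^n)\le CL\Lambda\sqrt n\,\Big(\mathfrak R_S(\mathcal F_p)+\lambda_r\bar\kappa\,\frac{\epsilon W}{\sqrt m}\Big).$$
*The same bound holds with $\kappa\sqrt d$ in place of $\lambda_r\bar\kappa$. In particular, by (1), if $p\le2$ or $r\ge2$, then*
$$\widetilde{\mathfrak R}_S(\mathcal G_p^n)\le C\lambda_r\,L\Lambda\,\sqrt n\;\widetilde{\mathfrak R}_S(\mathcal F_p).\tag{3}$$

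To compare this with (2), recall the standard estimate
$$\mathfrak R_S(\mathcal F_p)\le C\sqrt{\min(p^*,\log 2d)}\;W\bar\kappa\,\max_i\|x_i\|_r/\sqrt m .$$
For $p=r=2$, Theorem 1 therefore removes the whole factor $\sqrt{d\log m}$ from (2). For $\ell_\infty$ perturbations and $\ell_1$ weights it replaces $\sqrt d$ by logarithms. Inserting the theorem into the robust margin bound (Awasthi et al., 2020, Theorem 2) gives the corresponding learning guarantee.

### 3.2 Lower Bounds

In this subsection $\rho$ is the ReLU. The factor $\sqrt n$ cannot be improved for any pair of norms, up to a logarithm when $p=1$.

**Theorem 2.** *Let $1<p\le\infty$ and $1\le r\le\infty$. For all large $n$ and all $m\ge n^{C_p}$, there are $d$, $\epsilon>0$ and a sample of size $m$ such that*
$$\widetilde{\mathfrak R}_S(\mathcal G_p^n)\ge c_p\Lambda\sqrt n\;\widetilde{\mathfrak R}_S(\mathcal F_p).$$
*For $p=1$ the same holds with $\sqrt{n/\log n}$ in place of $\sqrt n$.*

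For the pairs excluded from (3), the larger factor $\bar\kappa$ cannot be replaced by $\kappa$.

**Theorem 3.** *Let $r<2<p$, and let constants depend on $p$ and $r$.*

*(a) Suppose $r>1$. For all large $n$ and all $m\ge n^{1+q/2}$, there are $\epsilon>0$ and a sample in dimension $d\asymp n^{q/2}$ with*
$$\widetilde{\mathfrak R}_S(\mathcal F_p)\le C\kappa\frac{\epsilon W}{\sqrt m}\qquad\text{and}\qquad\widetilde{\mathfrak R}_S(\mathcal G_p^n)\ge c\Lambda\sqrt n\,\bar\kappa\frac{\epsilon W}{\sqrt m}.$$

*(b) Suppose $r=1$. For all $m\ge D\ge2$ and $n\ge C\log D$, there are $d$, $\epsilon>0$ and a sample with*
$$\widetilde{\mathfrak R}_S(\mathcal G_p^n)\ge c\Lambda\frac{D^{1/2-1/p}}{\log D}\,\widetilde{\mathfrak R}_S(\mathcal F_p).$$

In (a), Theorem 1 is attained up to $\lambda_r$, and $\bar\kappa/\kappa=d^{1/2-1/\min(p,q)}$ is a positive power of $n$. In (b), no power of $n$ suffices. Hence a comparison of the form (3), with any polylogarithmic loss, holds **if and only if** $p\le2$ or $r\ge2$.

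### 3.3 Proof Sketches

A network sees the perturbation only through the convex body $K\subset\mathbb R^n$ of possible shifts of its pre-activations. If $K$ were fixed, vector contraction (Maurer, 2016) would give the factor $\sqrt n$. The difficulty is that $K$ varies with the weights. We show that the family of all such bodies has Gaussian complexity about $\sqrt n$, whatever the value of $d$.

For $r=2$ the bodies are ellipsoids. We compare two of them only at the optimal perturbations, a device also used by Awasthi et al. and by Xiao et al. (2026). A matrix inequality in the spirit of Powers and Størmer (1970) then replaces chaining, so no logarithm is lost.

For $r>2$ we encode the support function of $K$ by Maurey's sampling method (Pisier, 1981), arranged as a multilevel estimator (Giles, 2008; compare Daniely and Granot, 2019). For $r<2$ we use random halving, as in work on subspaces of $L_q$ (Bourgain et al., 1989; Talagrand, 1990).

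For the lower bounds, the weights store codewords of length about $n$, and an input names one bit of one codeword. A typical neuron carries only a $1/n$ fraction of the output, so this bit must be amplified. We let the perturbation do the work. It supplies a transcript of successive halvings of the codeword, and the network checks the transcript.

Expander codes keep errors from accumulating, in the manner of Sipser and Spielman (1996) and Spielman (1996). Shorter stages are written with larger amplitudes, so the $\log n$ stages cost only a constant factor. Encoding Boolean constraints by ReLUs is familiar from hardness proofs for verification (Katz et al., 2017).

Complete proofs are in Appendices A–C.

## 4. Sharp Bounds for Euclidean Perturbations

We next ask when the width ceases to matter.

**Theorem 4.** *Let $p=r=2$, $0<\epsilon\le B$ and $\eta=\epsilon/B$. For all $n,d,m$ and every sample with $\|x_i\|_2\le B$,*
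$$\widetilde{\mathfrak R}_S(\mathcal G_2^n)\le CL\Lambda WB\sqrt{\frac{1+\min\{n,\ \eta\sqrt m,\ \eta^2d\log^3(2m)\}}m}.$$
*For the ReLU and all $n,d,m$, some such sample satisfies*
$$\widetilde{\mathfrak R}_S(\mathcal G_2^n)\ge c\Lambda WB\sqrt{\frac{1+\min\{n,\ \eta\sqrt m,\ \eta^2d\}}m}.$$

The proof is in Appendix D. The two bounds agree up to a universal constant whenever $\eta^2d\ge\min(n,\eta\sqrt m)$. In that range the complexity grows like $\sqrt n$ until $n\approx\eta\sqrt m$ and then stops growing. In particular, an arbitrarily small fixed radius costs the full factor $\sqrt n$ once $d$ and $m$ are large.

## 5. Conclusion

Under adversarial perturbations, a hidden layer of $n$ neurons multiplies the complexity of linear hypotheses by at most about $\sqrt n$ precisely when $p\le2$ or $r\ge2$, and this factor is attained. Three logarithmic gaps remain: $\lambda_r$ for $r\ne2$, the case $p=1$ of Theorem 2, and the low-dimensional range of Theorem 4. Our lower bounds concern Rademacher complexity, and we make no claim about the sample complexity of arbitrary learning algorithms.

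## References

- Alon, N., Babai, L., Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- Awasthi, P., Frank, N., Mohri, M. Adversarial learning guarantees for linear hypotheses and neural networks. *ICML*, 2020. arXiv:2004.13617.
- Barron, A. Neural net approximation. *Yale Workshop on Adaptive and Learning Systems*, 1992.
- Bednorz, W., Latała, R. On the boundedness of Bernoulli processes. *Ann. of Math.*, 2014.
- Bourgain, J., Lindenstrauss, J., Milman, V. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.
- Chu, H. T. M. Concave certificates: Geometric framework for distributionally robust risk and complexity analysis. arXiv:2601.01311, 2026.
- Daniely, A., Granot, E. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.
- Giles, M. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
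- Katz, G., Barrett, C., Dill, D., Julian, K., Kochenderfer, M. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017.
- Khim, J., Loh, P.-L. Adversarial risk bounds via function transformation. arXiv:1810.09519, 2018.
- Ledoux, M., Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Maurer, A. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- Mustafa, W., Lei, Y., Kloft, M. On the generalization analysis of adversarial learning. *ICML*, 2022.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Powers, R., Størmer, E. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.
- Sipser, M., Spielman, D. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
- Spielman, D. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.
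- Szegedy, C., et al. Intriguing properties of neural networks. *ICLR*, 2014.
- Talagrand, M. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS*, 1990.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Xiao, J., Fan, Y., Sun, R., Luo, Z.-Q. Adversarial Rademacher complexity of deep neural networks. *JMLR*, 2026. arXiv:2211.14966.
- Xiao, J., Sun, R., Long, Q., Su, W. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.
- Yin, D., Ramchandran, K., Bartlett, P. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

## A. The Upper Bound [Proof of Theorem 1]

Normalize $L=\Lambda=1$. Put $R=\mathfrak R_S(\mathcal F_p)$, $\theta=\epsilon W\bar\kappa$ and $\bar q=\min(q,2)$. Every admissible weight satisfies $\|w\|_q\le\|w\|_{\bar q}\le W\bar\kappa$.

Contraction gives $\mathfrak R_S(\mathcal G_p^n)\le2R$, so $\widetilde{\mathfrak R}_S(\mathcal G_p^n)\le2R+\epsilon W\kappa$. This proves the theorem for $n>m$. From now on $n\le m$ and $k=2n$.

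### A.1 Reduction to a Family of Convex Bodies

Let $\mathcal K$ be the family of sets $K=V\mathbb B_r\subset[-1,1]^k$, where $V$ is a $k\times d$ matrix with rows in $\mathbb B_{\bar q}$. Distances in $\mathbb R^k$ are measured in the norm $\|\cdot\|_1/k$. By convex duality, the Hausdorff distance is
$$d_H(K,K')=\max_{\xi\in[-1,1]^k}|h_K(\xi)-h_{K'}(\xi)|\le1,\qquad\text{where } h_K(\xi)=\frac1k\|V^\top\xi\|_q .$$
A *marked body* is a tuple $\omega=(K,z_1,\dots,z_m)$ with all $z_i\in K$. For two marked bodies set
$$\Delta(\omega,\omega')^2=\frac1m\sum_{i=1}^m\big[\operatorname{dist}(z_i,K')^2+\operatorname{dist}(z_i',K)^2\big].$$

**Lemma 1.** *There is a family $\mathcal K_0\subset\mathcal K$ such that every $K\in\mathcal K$ is within $m^{-1/2}$ of a member of $\mathcal K_0$. Moreover, there is a centered Gaussian process $Y$, indexed by the marked bodies with $K\in\mathcal K_0$, such that*
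$$\mathbb E(Y_\omega-Y_{\omega'})^2\ge\Delta(\omega,\omega')^2\qquad\text{and}\qquad\mathbb E\sup_\omega Y_\omega\le C\lambda_r\sqrt k .$$

We first deduce the theorem, and prove the lemma in the next two subsections.

*Proof of Theorem 1.* Split neuron $j$ into $\lceil n|u_j|\rceil$ equal copies and pad with zeros. The network becomes $\frac2k\sum_{j\le k}a_j\rho(w_j\cdot x)$ with $|a_j|\le1$. Its robust margin at the $i$th example is $2\phi_i(a,t,K)$, where
$$\phi_i(a,t,K)=\min_{z\in K}\frac{y_i}k\sum_{j=1}^ka_j\,\rho\big(t_{ji}+\theta z(j)\big).$$
Here $t_{ji}=w_j\cdot x_i$, and $K\in\mathcal K$ is generated by the rows $w_j/(W\bar\kappa)$.

Each vector $t_j=(t_{ji})_i$ lies in $\mathcal T=\{(w\cdot x_i)_i:\|w\|_p\le W\}$. Theorem 1.1 of Bednorz and Latała (2014) states the following. A set $\mathcal T$ with $b=\mathbb E\sup_{t\in\mathcal T}\sigma\cdot t<\infty$ is contained in a sum $\mathcal T_1+\mathcal T_2$ with
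$$\sup_{t\in\mathcal T_1}\|t\|_1\le Cb,\qquad\mathbb E\sup_{t\in\mathcal T_2}g\cdot t\le Cb,$$
where $g$ is a standard Gaussian vector. Here $b=mR$. Since $0\in\mathcal T$, we may translate the two sets in opposite directions so that $0\in\mathcal T_2$. This at most doubles the first bound, and it gives $\mathbb E\sup_{t\in\mathcal T_2}|g\cdot t|\le CmR$.

Replace each $t_j$ by its component in $\mathcal T_2$, and $K$ by a nearby member of $\mathcal K_0$. The vector $(\phi_i)_i$ moves by at most $CmR+\theta\sqrt m$ in $\ell_1$. It therefore suffices to treat indices $(a,t,K)\in[-1,1]^k\times\mathcal T_2^k\times\mathcal K_0$.

For each index, mark $K$ with minimizers $z_1,\dots,z_m$. To bound $\phi_i'-\phi_i$ for two indices, evaluate the primed objective at the point of $K'$ nearest to $z_i$. Use $|\rho(t_{ji}+\theta z(j))|\le|t_{ji}|+\theta$ and
$$|a_j-a_j'|\,|t_{ji}|\le|a_jt_{ji}-a_j't_{ji}'|+|t_{ji}-t_{ji}'|.$$
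Doing the same with the two indices exchanged, we obtain
$$|\phi_i-\phi_i'|\le\frac1k\sum_j\Big(2|t_{ji}-t'_{ji}|+|a_jt_{ji}-a'_jt'_{ji}|+\theta|a_j-a_j'|\Big)+\theta\max\big(\operatorname{dist}(z_i,K'),\operatorname{dist}(z'_i,K)\big).$$
By Cauchy–Schwarz, $\sum_i(\phi_i-\phi_i')^2\le C\,\mathbb E(X-X')^2$ for the Gaussian process
$$X=\frac1{\sqrt k}\sum_{j=1}^k\big(g_j\cdot t_j+a_j\,g_j'\cdot t_j+\theta\sqrt m\,a_jg_j''\big)+\theta\sqrt m\,Y_\omega ,$$
where $g_j,g_j'\in\mathbb R^m$ and $g_j''\in\mathbb R$ are standard Gaussians, independent of each other and of $Y$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. The Sudakov–Fernique comparison now yields
$$\mathbb E\sup\sum_i\sigma_i\phi_i\le C\,\mathbb E\sup X\le C\sqrt k\,\big(mR+\lambda_r\theta\sqrt m\big).$$
Dividing by $m$ gives the main bound. The variant with $\kappa\sqrt d$ is proved at the end of Section A.3. ∎

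### A.2 Case $r=2$

*Proof of Lemma 1 for $r=2$.* Take $\mathcal K_0=\mathcal K$. We have $K=\sqrt k\,A\,\mathbb B_2$, where $A=(VV^\top/k)^{1/2}$ is a $k\times k$ matrix with $\operatorname{tr}A^2\le1$. Write $z_i=\sqrt kAs_i$ with $\|s_i\|_2\le1$, and put $M=\frac1m\sum_is_is_i^\top$. Since $\operatorname{dist}(z_i,K')\le\|(A-A')s_i\|_2$,
$$\Delta(\omega,\omega')\le\|A-A'\|_\circ,\qquad\text{where }\|E\|_\circ=\|E(M+M')^{1/2}\|_F .$$

Define the positive semidefinite matrices
$$T=(A^2+M)^{1/2},\qquad H=2T+A .$$
For every $v$ we have $\|Av\|_2\le\|Tv\|_2$, and hence $\|Tv\|_2\le\|Hv\|_2\le3\|Tv\|_2$. Consequently
$$M\preceq T^2\preceq H^2,\qquad\operatorname{tr}T^2\le2,\qquad\operatorname{tr}H^2\le18 .$$

Let $P,P'$ be positive semidefinite and $E=P-P'$. Then $P^2-P'^2=PE+EP'$ and $\operatorname{tr}(EPEP')\ge0$, so
$$\|P^2-P'^2\|_F^2\ge\operatorname{tr}\big(E^2(P^2+P'^2)\big).$$
If $M\preceq P^2$ and $M'\preceq P'^2$, the right side is at least $\|E\|_\circ^2$. We apply this to $(H,H')$ and to $(T,T')$. Since $A=H-2T$,
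$$\Delta(\omega,\omega')\le\|H^2-H'^2\|_F+2\|T^2-T'^2\|_F .$$

Let $\Gamma_1,\Gamma_2$ be independent $k\times k$ standard Gaussian matrices, and set
$$Y_\omega=\sqrt5\,\big(\langle\Gamma_1,H^2\rangle+\langle\Gamma_2,T^2\rangle\big).$$
This process has the required increments, because $(a+2b)^2\le5(a^2+b^2)$. Also $Y_\omega\le\sqrt5\,(18\|\Gamma_1\|_{\rm op}+2\|\Gamma_2\|_{\rm op})$, and each operator norm has mean at most $2\sqrt k$. ∎

### A.3 Case $r\ne2$

**Lemma 2.** *For $0<\gamma\le1/2$, the family $\mathcal K$ can be partitioned into at most $\exp\big(C_rk\gamma^{-2}\log^6(k/\gamma)\big)$ classes of $d_H$-diameter at most $\gamma$. The constant is universal for $r>2$.*

In both cases below it suffices to obtain diameter $C\gamma$.

*Proof for $r>2$.* Here $1\le q<2$, and there is a random vector $\zeta$ with $\mathbb E|v\cdot\zeta|=\|v\|_q$ for all $v\in\mathbb R^d$. For $q>1$, take independent symmetric $q$-stable coordinates, suitably scaled. For $q=1$, take $d$ times a uniformly random basis vector.

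Thus $h_K(\xi)=\mathbb E|b\cdot\xi|$ with $b=V\zeta/k$, and $\mathbb E\|b\|_1\le1$. Reweight the law of $b$ by $\|b\|_1$, normalize $b$, and put any remaining mass at $0$. We may then assume $\|b\|_1\le1$ almost surely.

Given $b$, draw independent vectors from $\{0,\pm e_1,\dots,\pm e_k\}$ with mean $b$. Let $b_l$ be the average of the first $2^l$ of them, and set
$$U_0(\xi)=|b_0\cdot\xi|,\qquad U_l(\xi)=|b_l\cdot\xi|-|b_{l-1}\cdot\xi| .$$
By Hoeffding's inequality conditional on $b$, the variable $U_l(\xi)$ has subgaussian norm at most $C2^{-l/2}$. With $l_1=\lceil2\log_2(1/\gamma)\rceil$ we also have
$$\Big|h_K(\xi)-\sum_{l\le l_1}\mathbb EU_l(\xi)\Big|\le\mathbb E|(b-b_{l_1})\cdot\xi|\le\gamma .$$

Let $\mathcal N$ be a $\gamma$-net of $[-1,1]^k$ in $\ell_\infty$, with $\log(2|\mathcal N|)\le\nu:=Ck\log(1/\gamma)$. Estimate $\mathbb EU_l$ by the average of $M_l=\lceil\nu l_1^2\gamma^{-2}2^{-l}\rceil$ independent copies. The expected maximal error over $\mathcal N$ is at most $C2^{-l/2}\sqrt{\nu/M_l}\le C\gamma/l_1$. Summing over $l$, some realization approximates $h_K$ on $\mathcal N$ within $C\gamma$.

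This realization is described by $\sum_lM_l2^l\le C\nu l_1^3\gamma^{-2}$ symbols from an alphabet of size $2k+1$. Each $h_K$ is $1$-Lipschitz in $\ell_\infty$, so bodies with the same description are within $C\gamma$ of each other. ∎

*Proof for $r<2$.* Here $q>2$. Let $b_a$ be the columns of $V/\sqrt k$, so that $\sum_a\|b_a\|_2^2\le1$. Then $h_K(\xi)=\|(b_a\cdot v)_a\|_q$ with $v=\xi/\sqrt k\in\mathbb B_2$.

We claim that any such system of $M\ge C$ columns can be replaced by one with at most $7M/8$ columns. The sum of squared lengths stays at most $1$, and the function changes on $\mathbb B_2$ by at most $C_qM^{-1/2}\log^{5/2}M$.

Let $I$ index the $\lceil M/2\rceil$ shortest columns. Each has length at most $\mu=\sqrt{2/M}$. If $q=\infty$, delete them. Otherwise put
$$\beta(v)=\|(b_a\cdot v)_{a\in I}\|_q\le1,\qquad[v]=\max_{a\in I}|b_a\cdot v|,\qquad Z_v=\sum_{a\in I}\sigma_a|b_a\cdot v|^q .$$
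Consider $v,v'\in\mathbb B_2$ with $\beta(v),\beta(v')\le\tau$. Since $2q-2\ge q$, the mean value theorem shows that $Z_v-Z_{v'}$ has subgaussian norm at most $Cq\tau^{q-1}[v-v']$. It also gives the deterministic bound $|Z_v-Z_{v'}|\le qM\tau^{q-1}[v-v']$.

The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) states that $\mathbb B_2$ has a $\delta$-net in a seminorm $[\cdot]$ of log-cardinality at most $C(\mathbb E[g]/\delta)^2$. Here this is at most $C\mu^2\delta^{-2}\log M$. Chaining down to $\delta=\mu/M$ gives
$$\mathbb E\sup_{v\in\mathbb B_2,\ \beta(v)\le\tau}|Z_v|\le Cq\,\tau^{q-1}\mu\log^{3/2}M .$$
Divide by $\tau^{q-1}$, sum over the $O(\log M)$ values $\tau=2^j\mu\le2$ with $j\ge0$, and apply Markov's inequality. With probability at least $3/4$,
$$|Z_v|\le C_q\,\mu\log^{5/2}M\cdot\max(\beta(v),\mu)^{q-1}\qquad\text{for all }v\in\mathbb B_2 .$$
Fix such signs for which each sign also occurs at least $|I|/4$ times.

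Of the two sign classes in $I$, keep the one with the smaller sum of squared lengths, and multiply its columns by $2^{1/q}$. This deletes at least $M/8$ columns and does not increase the sum of squared lengths. The new value $\beta'$ satisfies $\beta'^q=\beta^q\pm Z_v$. If $\beta\ge\mu$, then $|\beta'-\beta|\le|Z_v|/\beta^{q-1}$. If $\beta<\mu$, then $\beta'\le2\mu$. The full norm is a $1$-Lipschitz function of $\beta$, so the claim follows.

Repeat until at most $M_1=\lceil C_q\gamma^{-2}\log^5(1/\gamma)\rceil$ columns remain. The number of columns decreases geometrically, so the total error is at most $\gamma$ when this last constant is large enough. Finally, round the resulting $k\times M_1$ matrix to a $\gamma$-net of the Frobenius unit ball, of cardinality at most $(3/\gamma)^{kM_1}$. ∎

*Proof of Lemma 1 for $r\ne2$.* Let $\mathcal K_0$ be a maximal subfamily with pairwise distances at least $m^{-1/2}$. Let $l_0$ be the least integer with $2^{-l_0}<m^{-1/2}$. For $1\le l\le l_0$, let $\pi_l(K)$ be the class of $K$ in Lemma 2 with $\gamma=2^{-l}$. With independent standard Gaussians, set
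$$Y_\omega=2\sum_{l=1}^{l_0}2^{-l}g_{l,\pi_l(K)} .$$
If $d_H(K,K')=\delta>0$, some $l\le l_0$ satisfies $\delta/2\le2^{-l}<\delta$, and then $\pi_l(K)\ne\pi_l(K')$. Hence $\mathbb E(Y_\omega-Y_{\omega'})^2\ge2\delta^2\ge\Delta^2$. If $K=K'$, then $\Delta=0$.

Since $k\le2m$, each of the $O(\log2m)$ levels contributes at most $C_r\sqrt k\log^3(2m)$ to $\mathbb E\sup Y$. ∎

For the variant with $\kappa\sqrt d$, run the same argument with $\theta=\epsilon W\kappa$ and with the rows of $V$ in $\mathbb B_q$. A volumetric net for each row replaces Lemma 2 and gives at most $(6/\gamma)^{kd}$ classes. The last construction then has $\mathbb E\sup Y\le C\sqrt{kd}$.

## B. A Network That Checks Its Perturbation

In all lower bounds $\rho$ is the ReLU and every $y_i$ is $+1$. By homogeneity we take $\Lambda=W=1$.

We say that $M$ points are *shattered with gap $\gamma$* if there is a threshold $\beta$ with the following property. For every $\sigma\in\{\pm1\}^M$, some network has robust margin at most $\beta$ where $\sigma_i=-1$, and at least $\beta+\gamma$ where $\sigma_i=1$.

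If $M\le m$, form a sample in which each point appears at least $\lfloor m/M\rfloor$ times. Label each point by the sign of the sum of its Rademacher variables. Khintchine's inequality gives
$$\widetilde{\mathfrak R}_S\ge\frac\gamma4\sqrt{M/m}.\tag{4}$$

### B.1 The Verifier

We begin with a standard expander construction.

**Lemma 3.** *For $M\ge1$ and $0<\beta\le1$, there are at most $\beta M$ parity checks on $M$ bits, with each bit in at most five checks, such that every word of weight $k\le\beta^2M/(4\cdot10^4)$ violates at least $k$ checks.*

*Proof.* Let $R=\lfloor\beta M\rfloor$. If $R=0$, only $k=0$ is allowed. Otherwise every allowed $k$ is at most $R^2/(10^4M)$. Let each bit draw five of the $R$ checks independently and uniformly, with multiplicities counted modulo 2.

Expose the $5k$ draws of a given set of $k$ bits in order. The probability that at least $2k$ of them repeat an earlier draw is at most $2^{5k}(5k/R)^{2k}$. There are at most $(3M/k)^k$ such sets, so the union bound gives $(2400Mk/R^2)^k\le4^{-k}$. These probabilities sum to less than one. A set with fewer than $2k$ repeats hits at least $k$ checks exactly once. ∎

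Below, bits are written as signs, parities as products, and $\odot$ is the entrywise product.

**Lemma 4.** *Let $N=2^h\ge8$. There exist*

- *a code $\mathcal C\subset\{\pm1\}^N$, and a set $I$ of $N/2$ positions on which $\mathcal C$ takes every sign pattern;*
- *vectors $v_j\in\mathbb R^Q$ for $j\in I$, with $Q\le7N^{1/3}$ and $\|v_j\|_2=2$;*
- *a one-hidden-layer ReLU network $F(v,z,z',b)$ without biases on $\mathbb R^Q\times\mathbb R^N\times\mathbb R^N\times\mathbb R^{N'}$, with $N'\le CN$,*

*such that the following hold for a universal constant $\delta_0>0$.*

1. *$F\ge0$ everywhere. It has at most $CN$ neurons, and its outer weights have $\ell_1$ norm at most $C$. The weights of each neuron have $\ell_1$ norm at most $C\sqrt N$ on $v$ and at most $C$ on $(z,z',b)$.*
2. *Let $z,z'$ be sign vectors with $z\odot z'\in\mathcal C$ and $z_jz_j'=-1$. Then $F(v_j,z,z',b)=0$ for some $b$ with $\|b\|_2\le C\sqrt N$.*
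3. *If instead $z_jz'_j=+1$, then $F(\tilde v,\tilde z,\tilde z',b)\ge1$ for every $b$, provided that $\|\tilde v-v_j\|_\infty\le1/4$, $\|\tilde z-z\|_1\le\delta_0N$ and $\|\tilde z'-z'\|_1\le\delta_0N$.*

*Proof.* **The code.** Put $N_l=N2^{-l}$, and for $l\ge1$ put $t_l=10^{-6}N_l/l^4$. For $1\le l\le h$, take the checks of Lemma 3 with $M=N_l$ and $\beta=1/(4l^2)$. A word at distance $k\le t_l$ from a solution violates at least $k$ of these *level-$l$ checks*.

Let $\mathcal C$ consist of the words whose dyadic blocks of length $N_l$ all satisfy the level-$l$ checks, for every $l$. There are at most $N\sum_l1/(4l^2)<N/2$ checks in total. So $\mathcal C$ is a linear code of dimension greater than $N/2$, and the set $I$ exists.

**Addresses.** Cut the $h$-bit address of $j$ into three digits of at most $\lceil h/3\rceil$ bits each. The vector $v$ has one coordinate for each possible value of each digit, and an extra coordinate $v(0)$. Thus $N^{1/3}\le Q\le7N^{1/3}$. Let $v_j$ be the indicator of coordinate $0$ and of the three digits of $j$.

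Define the linear forms $\tau=v(0)$ and $\chi_e=2v(e)-v(0)$ for $e\neq0$. At $v=v_j$ we have $\tau=1$, while $\chi_e$ is $+1$ on the digits of $j$ and $-1$ elsewhere. If $\|v-v_j\|_\infty\le1/4$, these signs are unchanged and $\tau\ge3/4$.

**Boolean constraints.** The witness variables are address bits $\theta_1,\dots,\theta_h$, words $b^l\in\{\pm1\}^{N_l}$ for $0\le l\le h$, and auxiliary bits. We impose the following constraints, each on at most four variables.

- *Group $*$.* If $\chi_e=+1$, then each bit $\theta_l$ belonging to that digit has the value specified by $e$. There are at most $hQ$ such constraints.
- *Group $0$.* For each $i$, $b^0_i=z_iz_i'$.
- *Group $l\ge1$.* For each $i$, the bit $b_i^l$ equals $b_i^{l-1}$ or $b_{i+N_l}^{l-1}$, as selected by $\theta_l$. In addition, $b^l$ satisfies the level-$l$ checks. Each check is written as a chain of constraints, with its own auxiliary bits for the partial products. Group $h$ also contains the constraint $b^h=-1$.

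Group $l$ has $O(N_l)$ constraints and introduces $O(N_l)$ variables. Give its constraints the weight $\pi_l=4/t_{l+1}$, and set $\pi_*=1$. In the situation of item 2, all constraints can be satisfied: take $b^l$ to be the block of $z\odot z'$ of length $N_l$ that contains $j$.

Now let $w\in\mathcal C$ have $w_j=+1$. Consider an assignment with the correct $\chi$, in which the product of the two input words differs from $w$ in at most $t_1/4$ places. We claim that the violated constraints have total weight at least $1$.

Suppose not. Then $\theta$ is the address of $j$, and group $l$ has $\nu_l<t_{l+1}/4$ violations. Let $e_l$ be the Hamming distance from $b^l$ to the block of $w$ of length $N_l$ containing $j$. Then $e_0\le t_1/2$.

If $e_{l-1}\le t_l/2$, then $e_l\le e_{l-1}+\nu_l\le t_l$. Hence $b^l$ violates at least $e_l$ checks, which gives $e_l\le\nu_l\le t_{l+1}/2$. By induction this holds for all $l\le h$. Since $t_{h+1}<1$, we get $e_h=\nu_h=0$. So $b^h$ equals both $+1$ and $-1$, a contradiction.

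**The network.** Let all variables now be real, and define
$$\iota(t)=2(t-\tau)_++2(-t-\tau)_+-t_+-(-t)_++\tau_+ .$$
This is always nonnegative, and it equals $\big||t|-\tau\big|$ when $\tau\ge0$. For each constraint on variables $\xi_1,\dots,\xi_k$ and each sign pattern $\alpha$ that it forbids, put
$$P=\big(\alpha\cdot\xi-(k-2)\tau\big)_++\sum_{i\le k}\iota(\xi_i).$$
If $\tau=1$ and $\xi$ is a sign vector other than $\alpha$, then $P=0$. If $\tau>0$ and $\xi$ has sign pattern $\alpha$, with $\operatorname{sgn}0=1$, then $\alpha\cdot\xi\ge k\tau-\sum_i\iota(\xi_i)$ and so $P\ge2\tau$.

Let $F$ be the sum of all these terms, each multiplied by the weight of its constraint. It is nonnegative and has $O(N)$ neurons.

Take $\delta_0=10^{-6}/16$. In item 3, the signs of $\tilde z$ and $\tilde z'$ are wrong in at most $2\delta_0N=t_1/4$ places altogether. The claim, applied to the signs of all variables, gives $F\ge2\tau\ge1$.

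**Norms.** Put $A_l=(l+1)^6$ and $A_*=hQ$. The coordinates of $b$ are the witness variables multiplied by their amplitudes. The amplitude is $A_*$ for the address bits, and $A_l$ for $b^l$ and the auxiliary bits of group $l$. A Boolean witness then satisfies
$$\|b\|_2^2\le C\sum_lN_lA_l^2+hA_*^2\le CN,$$
which proves item 2.

In each group, multiply the inner weights by the amplitude of the group and divide the outer weights by it. The outer weights then have $\ell_1$ norm at most
$$C\sum_l\frac{N_l\pi_l}{A_l}+C\frac{hQ}{A_*}\le C\sum_l(l+1)^{-2}+C\le C .$$
Each neuron has $O(1)$ nonzero weights. Those on $(z,z',b)$ are bounded by $\max(1,A_l/A_{l-1},A_l/A_*)\le C$. Those on $v$ are bounded by $C\max(A_h,A_*)\le C\sqrt N$. This proves item 1. ∎

### B.2 Storing Labels in the Weights

Chevet's inequality (Vershynin, 2018, Section 8.7) states that a matrix $Z$ of independent signs satisfies
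$$\mathbb E\sup_{\xi\in U,\,s\in V}\xi^\top Zs\le C\big(\operatorname{rad}(V)\,w(U)+\operatorname{rad}(U)\,w(V)\big),$$
where $w$ is the Gaussian width and $\operatorname{rad}$ the Euclidean radius. For an $N\times D$ matrix and $1<r\le2$, Markov's inequality then shows that with probability at least $0.9$,
$$\|Z\|_{r\to1}\le C_r\big(N+\sqrt N D^{1/q}\big).\tag{5}$$

**Lemma 5.** *Let $1<r\le2$ and $\sigma\in\{\pm1\}^{I\times[D]}$. There are $N\times D$ sign matrices $Z,Z'$ satisfying (5) such that, for every $a$, the $a$th column of $Z\odot Z'$ lies in $\mathcal C$ and equals $(\sigma_{ja})_j$ on $I$.*

*Proof.* Let $G$ have the required codewords as its columns. Take $Z$ uniformly random and $Z'=Z\odot G$. Both matrices are uniform, so both satisfy (5) with probability at least $0.8$. ∎

**Proposition 1.** *Let $N=2^h\ge8$, $D\ge N$, $d_1=Q+D$ and $d_2=N'$. There are $ND/2$ points $x_i\in\mathbb R^{d_1}$ with $\|x_i\|_2\le C\sqrt{D/N}$ such that, for every labeling $\sigma$, some nonnegative $f\in\mathcal G_2^{CN}$ on $\mathbb R^{d_1}\times\mathbb R^{d_2}$ satisfies the following.*

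- *If $\sigma_i=-1$, then $f(x_i,s)=0$ for some $s$ with $\|s\|_2\le1/2$.*
- *If $\sigma_i=+1$, then $f(x,s)\ge\gamma_N:=c/\sqrt N$ for all $s$ and all $x$ with $\|x-x_i\|_2\le1$.*

*Moreover, the weights of each neuron on $\mathbb R^{d_2}$ have $\ell_1$ norm at most $1$.*

*Proof.* Let $C_1$ be a large constant and $\beta=C_1\sqrt{D/N}$. Use the points $(4v_j,\beta e_a)$ for $j\in I$ and $a\le D$. With $Z,Z'$ from Lemma 5 for $r=2$, set
$$f\big((v,x),s\big)=\frac c{\sqrt N}\,F\Big(\frac v4,\ \frac{Zx}\beta,\ \frac{Z'x}\beta,\ C_1\sqrt N\,s\Big).$$
By (5), a unit perturbation of $x$ moves $Zx/\beta$ and $Z'x/\beta$ by at most $C\sqrt{ND}/\beta\le\delta_0N$ in $\ell_1$. The two assertions therefore follow from Lemma 4.

Before the factor $c/\sqrt N$ is applied, every neuron has Euclidean norm at most $C\sqrt N$, and $\ell_1$ norm at most $C\sqrt N$ on $s$. By homogeneity, a small enough $c$ gives the norm constraints. ∎

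## C. Lower Bounds for General Norms

### C.1 Proof of Theorem 2

Take a power of two $N\asymp n$ for which the networks of Proposition 1 have at most $n$ neurons. We transfer that construction to other norms.

Assume first that $p<\infty$, and let $k$ be the least even integer with $k\ge\max(4,p)$. For each dimension $e$ there is an $M\times e$ sign matrix $J$, with $M\le(2e)^k$, in which a uniformly random row has $k$-wise independent uniform entries (Alon et al., 1986). Repeating all rows makes $M$ as large as we wish. Moments up to order $k$ agree with those of independent signs, so
$$M^{-1/p}\|Jw\|_p\le K_p\|w\|_2,\qquad M^{-1}\|Jw\|_1\ge\|w\|_2/\sqrt3,$$
where $K_p\ge1$ depends only on $p$. The second inequality follows from the second and fourth moments by Hölder's inequality.

Put $P=M^{-1/p}J^\top$ and $\alpha=1-\frac1p-\frac1r$. These inequalities and duality give three facts.

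- (i) $\|P^\top w\|_p\le K_p\|w\|_2$.
- (ii) Every $v$ equals $P\hat v$ for some $\hat v$ with $\|\hat v\|_\infty\le\sqrt3M^{-1/p^*}\|v\|_2$. Hence $\|\hat v\|_r\le\sqrt3M^{-\alpha}\|v\|_2$.
- (iii) $\|Ps\|_2\le\sqrt e\,M^\alpha\|s\|_r$. If $\alpha\ge0$, that is $q\le p$, then $\sqrt e$ may be replaced by $K_p$.

Take such maps $P_1,P_2$ for the dimensions $d_1,d_2$, with $M_1,M_2$ columns. Work in dimension $d=M_1+M_2$ with $\epsilon=M_2^{-\alpha}$. Use the points $(K_p\hat x_i,0)$ and the networks
$$(s_1,s_2)\mapsto\frac1{2K_p}f\big(P_1s_1/K_p,\ P_2s_2\big).$$
These belong to $\mathcal G_p^n$ by (i). By (ii), the adversary can produce any witness of norm at most $1/2$. We choose the remaining parameters so that the adversary moves the first argument of $f$ by at most $1$.

- If $\alpha\ge0$, take $D=N$ and $M_1=M_2$, and use (iii). Then $\epsilon\kappa\le2$.
- If $\alpha<0$, take $M_2\le(2d_2)^k$ and $D=\lceil N\epsilon^2\rceil$. Then take $M_1$ so large that $\sqrt{d_1}M_1^\alpha\epsilon\le1$. Here $\kappa=1$.

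In both cases $\epsilon\kappa\le2\sqrt{D/N}$, and $ND/2\le n^{C_p}$ points are shattered with gap $c_p/\sqrt N$. By (4),
$$\widetilde{\mathfrak R}_S(\mathcal G_p^n)\ge c_p\sqrt{D/m}.$$
For $p>1$, (ii) and Khintchine's inequality in each coordinate give $\mathfrak R_S(\mathcal F_p)\le C_p\sqrt{D/(Nm)}$. By (1) the same bound holds for $\widetilde{\mathfrak R}_S(\mathcal F_p)$, which proves the theorem in this case.

For $p=1$, average $\hat x_i$ over repeated rows. The sample then has only polynomially many distinct coordinates, so the maximal inequality gives the same bound with an extra factor $\sqrt{\log n}$.

Now let $p=\infty$ and $r>1$, so that $\alpha>0$. Take $k=4$ and $D=N$, and treat the second block and $\epsilon$ as before. The weights on that block remain bounded because $\|Jw\|_\infty\le\|w\|_1\le1$.

In the first block use the points $Jx_i/M_1$. Replace each weight $w$ by $M_1\hat w$, which has $\ell_\infty$ norm at most $\sqrt3$ by (ii). This preserves all inner products with the points, and $\mathfrak R_S(\mathcal F_\infty)\le C/\sqrt m$.

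Perturbing the first block changes the output by at most $\sqrt3M_1\epsilon$. For large $M_2$ this is below $\gamma_N/2$, and $\epsilon\kappa\le2$. After dividing the network by $\sqrt3$, we conclude as above.

The remaining pair $(p,r)=(\infty,1)$ follows from Theorem 3(b) with $D=n^2$. ∎

### C.2 Proof of Theorem 3

The idea is to store the labels on coordinates where the sample vanishes. The adversary must then select the right column itself.

**Part (a).** Here $2<q<\infty$. Fix a small $\delta>0$, chosen below and depending only on $r$. Let $N\asymp n$ be a power of two and $D=\lceil N^{q/2}\rceil$. Let $M=C_\delta N\ge\max(Q,N')$ for a large integer $C_\delta$, and pad the first and last arguments of $F$ to length $M$.

For large $N$ there is an $M\times D$ sign matrix $A$, with columns $\alpha_a$, that has the following properties.

- (i) $\|A\|_{r\to1}\le K_rM$, where $K_r$ depends only on $r$.
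- (ii) $A$ has a right inverse $A^+$ of operator norm at most $2/\sqrt D$.
- (iii) At least half of the indices $a$ are *good*, meaning that $\sum_{a'\ne a}|\alpha_a\cdot\alpha_{a'}/M|^q\le\delta^q$.

Indeed, take $A$ at random. Property (i) holds with probability at least $0.9$ by (5). The least singular value of $A$ is at least $\sqrt D-C\sqrt M$ with probability at least $1-2e^{-M}$ (Vershynin, 2018, Theorem 4.6.1). This gives (ii), since $D/M\to\infty$. The sum in (iii) has mean at most $D(q/M)^{q/2}\le\delta^q/10$. So (iii) holds with probability at least $0.8$, by Markov's inequality applied twice.

Work in $(\mathbb R^D)^4$ with $\epsilon=1+\delta\le2$, and put $\delta'=\delta/(2K_r)$. For $j\in I$ and good $a$, define
$$x_{ja}=\big(8D^{1/q}A^+v_j,\ \ A^+\alpha_a/\delta',\ \ 0,\ \ 0\big).$$
Given a labeling, take $Z,Z'$ from Lemma 5. With a large constant $C_1$, set
$$g(x^1,x^2,x^3,x^4)=F\Big(\frac{Ax^1}{8D^{1/q}},\,Zx^3,\,Z'x^3,\,C_1Ax^4\Big)+\frac1M\big\|A(\delta'x^2-x^3)\big\|_1 .$$
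This network has $O(N)$ neurons and outer weights of $\ell_1$ norm $O(1)$. Every entry of every inner weight is $O(1)$, because $D^{1/q}\ge\sqrt N$. Hence $cD^{-1/p}g\in\mathcal G_p^n$ when $N/n$ is a small enough constant.

Suppose $\sigma_{ja}=-1$, and let $b$ be the witness of Lemma 4. Use the perturbation $(0,0,e_a,A^+b/C_1)$. Its last block has $\ell_r$ norm at most
$$D^{1/r-1/2}\cdot\frac{2\|b\|_2}{C_1\sqrt D}\le\frac{C\sqrt N}{C_1D^{1/q}}\le\delta .$$
So the perturbation is admissible, and it makes $g=0$.

Suppose $\sigma_{ja}=+1$, and let $s=(s^1,\dots,s^4)$ be any admissible perturbation. By (i) and (iii), the second term of $g$ is at least
$$\frac1M\,\alpha_a\cdot(\alpha_a-As^3)-\delta\ \ge\ 1-s_a^3-3\delta .$$
Thus either $g\ge\delta$ or $s^3_a\ge1-4\delta$. In the latter case
$$\|s^3-e_a\|_r^r\le(4\delta)^r+(1+\delta)^r-(1-4\delta)^r .$$
Choose $\delta$ so small that, by (5), the vectors $Zs^3$ and $Z's^3$ are then within $\delta_0N$ of the $a$th columns in $\ell_1$. By Hölder's inequality, the first argument of $F$ moves by at most $1/4$ in each coordinate. Lemma 4 now gives $g\ge1$.

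So between $ND/4$ and $ND/2\le m$ points are shattered with gap $cD^{-1/p}$. By (4),
$$\widetilde{\mathfrak R}_S(\mathcal G_p^n)\ge c\sqrt N\,D^{1/2-1/p}/\sqrt m\ge c\sqrt n\,\bar\kappa/\sqrt m .$$
On the other hand, $\|x_{ja}\|_2\le CD^{1/q-1/2}$ by (ii). Therefore
$$\mathfrak R_S(\mathcal F_p)\le d^{1/2-1/p}\max\|x_{ja}\|_2/\sqrt m\le C\kappa/\sqrt m,$$
and (1) completes the proof.

**Part (b).** For $N=\lceil C\log D\rceil\ge2$, Hoeffding's inequality provides $\alpha_1,\dots,\alpha_D\in\{\pm1\}^N$ with $|\alpha_a\cdot\alpha_{a'}|\le N/2$ for $a\ne a'$. Take $\epsilon=1$, the points $(\alpha_a,0)\in\mathbb R^N\times\mathbb R^D$, and
$$f(x,s)=\frac{(D+1)^{-1/p}}{2N}\Big\|x-\sum_{a:\,\sigma_a=-1}s_a\alpha_a\Big\|_1\in\mathcal G_p^{2N}.$$
If $\sigma_a=-1$, the perturbation $(0,e_a)$ gives the value $0$. If $\sigma_a=+1$ and $(s',s)$ is admissible, pairing with $\alpha_a$ shows that the norm is at least $N-\|s'\|_1-\frac N2\|s\|_1\ge N/2$.

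Thus (4) gives $\widetilde{\mathfrak R}_S(\mathcal G_p^n)\ge cD^{1/2-1/p}/\sqrt m$. By (1), $\widetilde{\mathfrak R}_S(\mathcal F_p)\le(N+1)/\sqrt m$. ∎

## D. Euclidean Perturbations [Proof of Theorem 4]

Normalize $L=\Lambda=W=1$.

### D.1 Upper Bound

Since $\mathfrak R_S(\mathcal F_2)\le B/\sqrt m$ and $\epsilon\le B$, Theorem 1 gives
$$\widetilde{\mathfrak R}_S(\mathcal G_2^k)\le CB\sqrt{k/m}\qquad\text{for every }k.\tag{6}$$
Taking $k=n$ gives the first entry of the minimum.

For the other two entries we sample neurons, following Maurey and Barron (1992). Write the robust margin as $y_if(x_i)+\psi_i(f)$, where
$$\psi_i(f)=\inf_{\|s\|_2\le\epsilon}y_i\big(f(x_i+s)-f(x_i)\big)\in[-\epsilon,0].$$
Let $\hat f$ be the average of $k$ independent neurons. Each equals $\operatorname{sgn}(u_j)\rho(w_j\cdot x)$ with probability $|u_j|$, and is zero with the remaining probability. Denote the sampled weights by $\hat w_l$.

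Apply symmetrization, and then contraction to the maps $t\mapsto\rho(\hat w_l\cdot x_i+t)-\rho(\hat w_l\cdot x_i)$. This gives
$$\mathbb E\big|\psi_i(f)-\psi_i(\hat f)\big|^2\le\frac{C\epsilon^2}{k^2}\,\mathbb E\Big\|\sum_{l\le k}\sigma_l\hat w_l\Big\|_2^2\le\frac{C\epsilon^2}k .$$
Hence some realization satisfies
$$\frac1m\sum_i\big|\psi_i(f)-\psi_i(\hat f)\big|^2\le C\epsilon^2/k.\tag{7}$$

The standard complexity of networks of any width is at most $2B/\sqrt m$. So (7) implies
$$\widetilde{\mathfrak R}_S(\mathcal G_2^n)\le\widetilde{\mathfrak R}_S(\mathcal G_2^k)+\frac{4B}{\sqrt m}+\frac{C\epsilon}{\sqrt k}.$$
Taking $k=\lceil\eta\sqrt m\rceil$ and using (6) gives the second entry.

For the third entry we may assume $\eta\ge m^{-1/2}$, since otherwise the second entry already gives $CB/\sqrt m$. Let $m^{-1/2}\le\delta\le1$ and take $k=\lceil\delta^{-2}\rceil$ in (7). Round each $\hat w_l$ to an $\eta\delta$-net of $\mathbb B_2$. This changes each $\psi_i$ by at most $\eta\delta(2B+\epsilon)\le3\epsilon\delta$.

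The vectors $(\psi_i(f))_i$ therefore have an empirical $L_2$ cover of radius $C\epsilon\delta$ and log-cardinality at most $Cd\delta^{-2}\log(2m)$. By Dudley's bound, truncated at $\delta=m^{-1/2}$, their Rademacher complexity is at most $C\epsilon\sqrt{d/m}\,\log^{3/2}(2m)$. Adding $2B/\sqrt m$ completes the proof. ∎

### D.2 Lower Bound

Let $n_*=\min\{n,\eta\sqrt m,\eta^2d\}$. The networks $0$ and $-(e_1\cdot x)_+$ shatter the point $Be_1$ with gap at least $B$. By (4), this settles the case in which $n_*$ is below any given constant.

Otherwise, choose a power of two $N\ge8$ in $[c_1n_*/2,\,c_1n_*]$ and put $D=\lceil N/\eta^2\rceil$. For a small universal $c_1$, Proposition 1 uses at most $n-2$ neurons, at most $D+CN\le d-1$ coordinates, and $ND/2\le N^2/\eta^2\le m$ points.

Dilate its points by $\epsilon_0=c_0\epsilon$. Here $c_0<1$ is a universal constant, small enough that the points have norm at most $B$ and that $c_0\gamma_N\le1/2$. By homogeneity, the radii $1/2$ and $1$ in the proposition become $\epsilon_0/2$ and $\epsilon_0$, and the gap becomes $\gamma=\epsilon_0\gamma_N$.

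The adversary has the larger budget $\epsilon$, so we give it a reason to spend the excess elsewhere. Add a coordinate $t$, let $s=0$ and $t=0$ at the sample points, and set
$$g(x,s,t)=\frac12\Big(f(x,s)+\frac\gamma\epsilon\big(t_+-(-t)_+\big)\Big)\in\mathcal G_2^n .$$

If $\sigma_i=-1$, the adversary can write the witness and spend the rest of its budget on $t$. The robust margin is then at most $-\frac\gamma2\sqrt{1-c_0^2/4}$.

If $\sigma_i=+1$, there are two cases. A perturbation that moves $x_i$ by at most $\epsilon_0$ leaves $f\ge\gamma$, so $g\ge0$. Any other perturbation has $|t|\le\epsilon\sqrt{1-c_0^2}$, and then $g\ge-\frac\gamma2\sqrt{1-c_0^2}$ because $f\ge0$.

Thus $ND/2$ points are shattered with gap $c\epsilon/\sqrt N$. By (4),
$$\widetilde{\mathfrak R}_S(\mathcal G_2^n)\ge c\,\epsilon\sqrt{D/m}\ge cB\sqrt{N/m}\ge cB\sqrt{(1+n_*)/m}.\qquad∎$$
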